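# Derandomizing multiple discrete tests: finite-sample FDR control under independence without a heterogeneity condition

Claude

*Autonomous unpublished manuscript*

**Summary:** Dai, Lin, Li and Wang (2019) proposed a non-randomized procedure for discrete tests that aims to make as many rejections as the procedure based on randomized p-values. They proved asymptotic control of the positive false discovery rate (pFDR) at an oracle threshold under a heterogeneity condition. We show that this condition, as stated, forces the tests to be asymptotically continuous, and that their procedure can fail without it. We remove it by changing how borderline tests are selected.

In the independent two-group model with a known threshold, an explicit rule matches the conditional expected number of randomized rejections to within one and obeys non-asymptotic error bounds. With an estimated threshold, we control the FDR at its nominal level for any number $m$ of independent tests, any finite supports and any alternatives. Under a concavity assumption and a non-vanishing amount of detectable signal, this procedure loses only $O(\log m)$ rejections with high probability. Our general construction takes exponential time. If p-values above a fixed cutoff are pooled, near-linear-time versions lose $O(L+\log m)$ rejections for $L$ classes of supports and $O(m^{3/4})$ for arbitrary supports, under the same assumptions.

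**Keywords:** Derandomization; Discrete p-value; False discovery rate; Marginal critical function; Multiple testing; Randomized test

## 1. Introduction

Sequencing studies often compare read counts at millions of genomic sites with binomial or Fisher's exact tests. Each p-value then takes only a few values, which change from site to site with the coverage. Procedures calibrated for uniform p-values can lose much of their power on such data.

Let $R$ of $m$ hypotheses be rejected, $V$ of them wrongly, and let $T$ false hypotheses be retained. The false discovery rate of Benjamini and Hochberg (1995) is $\mathrm{FDR}=E\{V/\max(R,1)\}$. The positive FDR and the positive false non-discovery rate of Storey (2003) are $\mathrm{pFDR}=E(V/R\mid R>0)$ and $\mathrm{pFNR}=E\{T/(m-R)\mid R<m\}$.

Discreteness has been approached in two ways. The first keeps the decisions deterministic and uses the known null distributions. Heyse (2011) modified the Benjamini–Hochberg (BH) critical values. His procedure can exceed the nominal level $\alpha$, although its FDR is at most $1.93\alpha$ under independence (Barber and Samworth, 2026). Döhler, Durand and Roquain (2018) obtained finite-sample control with corrected critical values, and Meah and Döhler (2026) with discrete estimators of the null proportion. These procedures apply one cutoff to all p-values, and they can remain far less powerful than randomized tests (Section 4).

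The second approach uses randomized p-values (Habiger, 2015), so the conclusions depend on auxiliary random numbers. That dependence can be reduced (Habiger and Rudra, 2026), or avoided by reporting fractional decisions (Kulinskaya and Lewin, 2009; Ramdas, 2026).

Dai et al. (2019) sought the advantages of both. Their method ranks the tests by the marginal critical function (MCF) and rejects the same proportion as Habiger's method, up to ties. Their Theorem 1 gives $\limsup\mathrm{pFDR}\le\alpha$ when the threshold is computed from the true model and their Condition 3.1 holds.

In this paper we strengthen that theorem in two steps, always assuming independence. Theorem 1 removes Condition 3.1 and gives bounds for every $m$. Theorem 2, the main result, also removes the oracle and the two-group model. It gives $\mathrm{FDR}\le\alpha$ in finite samples, and on data with enough signal the number of rejections is within 3 of the randomized benchmark at a slightly reduced level. We know of no earlier non-randomized procedure with both guarantees.

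The guiding idea comes from the derandomization of auctions by Aggarwal et al. (2011); see also Ben-Zwi, Newman and Wolfovitz (2015). There, the random price offered to a bidder is replaced by a function of the other bids, by rounding over all possible inputs at once. We replace the random cutoff of a test by a function of the other p-values. The additional work is to control a ratio, at a threshold and a null proportion that both depend on the data.

Section 2 describes the procedures and Section 3 states their properties. Section 4 gives an example and Section 5 concludes. Proofs are in the Appendices.

## 2. Methods

### 2.1 Randomized tests

The p-value $P_i$ takes values in a known finite set $\mathcal P_i\subset(0,1]$ containing 1. For conditional tests, we condition on the margins. For $p\in\mathcal P_i$, let $p^-$ be the preceding point of $\mathcal P_i\cup\{0\}$. A null p-value is *valid* if $\Pr(P_i\le p)\le p$ for all $p\in\mathcal P_i$, and *exact* if equality holds.

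Given $P_i=p$, the randomized p-value is uniform on $(p^-,p)$. The probability that it is at most $\lambda$ is the MCF
$$r_i(p,\lambda)=\min\Big\{1,\frac{(\lambda-p^-)_+}{p-p^-}\Big\}.$$
Hence $M(\lambda)=\sum_i r_i(P_i,\lambda)$ is the conditional expected number of randomized rejections at threshold $\lambda$.

Let $a_i<\lambda\le b_i$ be consecutive points of $\mathcal P_i\cup\{0\}$, and put $w_i=(\lambda-a_i)/(b_i-a_i)$. Then
$$r_i(P_i,\lambda)=(1-w_i)1\{P_i\le a_i\}+w_i1\{P_i\le b_i\}.\tag{1}$$
Thus a randomized test uses the cutoff $b_i$ with probability $w_i$ and the cutoff $a_i$ otherwise. For a valid null, $E\,r_i(P_i,\lambda)\le\lambda$, with equality for an exact null.

### 2.2 A procedure for a known threshold

We make the choice between $a_i$ and $b_i$ deterministically, without looking at $P_i$.

**LEMMA 1:** *Let $w\in[0,1]^n$, $x\in\{0,1\}^n$ and $\bar w_i=w_1+\dots+w_i$. Define*
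$$y_i=\sum_{j<i}w_jx_j-\bar w_i-\sum_{j\ne i}\bar w_jx_j,\qquad s_i=\lfloor y_i+w_i\rfloor-\lfloor y_i\rfloor.\tag{2}$$
*Then $s_i\in\{0,1\}$ does not depend on $x_i$. For every $k\le n$, each of the following sums lies in $(-1,1)$:*
$$\sum_{i\le k}x_i(s_i-w_i),\qquad\sum_{i\le k}(1-x_i)(s_i-w_i),\qquad\sum_{i\le k}(s_i-w_i).$$

Formula (2) is systematic sampling (Madow, 1949) with a data-dependent starting point, modelled on the modular matchings of Duffus, Kierstead and Snevily (1994). For $w_i=1/2$, balanced rules of this kind are known as hat-guessing strategies (Feige, 2004; Aggarwal et al., 2011).

**Algorithm 1: Known threshold $\lambda$**

- Step 1: Order the tests by decreasing $b_i-a_i$, breaking ties by label.
- Step 2: Compute $s_i$ from (2) with $x_i=1\{P_i=b_i\}$.
- Step 3: Reject test $i$ if $P_i\le t_i$, where $t_i=a_i+s_i(b_i-a_i)$.

### 2.3 A procedure with an estimated threshold

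Fix $\tau\in(0,1)$. A value $p$ with $p^-\ge\tau$ has MCF zero on $[0,\tau]$, so we identify all such values with 1. This preserves validity, changes none of the quantities below, and leaves at most two points of each $\mathcal P_i$ above $\tau$.

Put $g_i(p)=1-r_i(p,\tau)$, which is positive exactly when $p>\tau$. For a data vector $p\in\Omega=\prod_i\mathcal P_i$, define
$$\hat m_0=\frac{1+\sum_i g_i(p_i)}{1-\tau},\qquad\lambda(\beta)=\max\{\lambda\in[0,\tau]:\hat m_0\lambda\le\beta M(\lambda)\},\qquad N(\beta)=M\{\lambda(\beta)\}.$$
Here $\hat m_0$ is Storey's estimator averaged over the randomization (Dickhaus et al., 2012; Meah and Döhler, 2026).

Our benchmark is $N(\alpha)$. Apart from the added 1 and the cap $\tau$, it is the number of rejections targeted by Algorithm 1 of Dai et al. (2019) when their Monte Carlo size tends to infinity.

Fix $0<\alpha_0<\alpha<1$ and $\kappa\ge1$, and define
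$$S=\max_{0\le\lambda\le\tau}\Big\{M(\lambda)-\frac{\hat m_0\lambda}{\alpha_0}\Big\},\qquad\Lambda=1+\frac{\tau}{\alpha_0(1-\tau)},\qquad c=\kappa\Big(\alpha+\frac1{1-\tau}\Big),\qquad h=S-\Lambda-\kappa.$$
The statistic $S$ measures the amount of signal, and one p-value can change it by at most $\Lambda$. Call $p$ *strong* if $h\ge c/(\alpha-\alpha_0)$, and *weak* otherwise.

**Algorithm 2: Estimated threshold**

- Step 1: If $p$ is weak, set $\hat\lambda=\max\{\lambda\in[0,\tau]:\hat m_0\lambda\le\alpha_0\,\#\{i:p_i\le\lambda\}\}$, $\rho_i=1\{p_i\le\hat\lambda\}$ and $K=\sum_i\rho_i$.
- Step 2: If $p$ is strong, set $\hat\alpha=\alpha-c/h$, $\hat\lambda=\lambda(\hat\alpha)$, $\rho_i=r_i(p_i,\hat\lambda)$ and $K=M(\hat\lambda)-\kappa$.
- Step 3: Reject test $i$ if $z_i(p)=1$, where $z$ is a $\kappa$-rounding as defined below.

Step 1 is the plug-in BH procedure on the raw p-values at level $\alpha_0$. In Step 2, $\alpha_0\le\hat\alpha<\alpha$. Call a pair $(i,p)$ *open* if $0<\rho_i(p)<1$, and write $p_{-i}$ for $p$ without its $i$th coordinate.

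**DEFINITION 1:** *A $\kappa$-rounding is a map $z:\Omega\to\{0,1\}^m$ whose errors $e_i(p)=z_i(p)-\rho_i(p)$ vanish unless $(i,p)$ is open, and satisfy*
$$\Big|\sum_i e_i(p)\Big|\le\kappa\quad\text{for all }p\in\Omega,\tag{3}$$
$$\sum_{(i,p)\text{ open}:\ p_{-i}=q_{-i}}\frac{g_i(q_i)\,(p_i-p_i^-)\,e_i(p)}{K(p)}\le\frac{\kappa}{S(q)-\kappa}\quad\text{for all }q\in\Omega\text{ with }S(q)>\kappa.\tag{4}$$

Condition (3) preserves the number of rejections. Condition (4) limits the extra Type I error caused by rounding, as estimated from the tests with large p-values.

For a fast construction, call the p-values *pooled* if no $\mathcal P_i$ meets $(\tau,1)$. Replacing every p-value above $\tau$ by 1 achieves this and preserves validity; $\hat m_0$ and $N$ then refer to the pooled data. Let $\tau_i$ be the point preceding 1 in $\mathcal P_i\cup\{0\}$. The *classes* are the distinct triples $(b^-,b,\tau_i)$ with $1\le i\le m$ and $b\in\mathcal P_i$.

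## 3. Theoretical Results

### 3.1 Upper bounds of pFDR and pFNR

In the *two-group model*, the pairs $(\Delta_i,P_i)$ are independent, $\Delta_i=0$ indicates a true null, $\Pr(\Delta_i=0)=\pi_0=1-\pi_1\in(0,1)$, and the nulls are exact. Let $F_{1i}$ be the alternative cdf of the $i$th randomized p-value, and let $F_1=m^{-1}\sum_iF_{1i}$.

**THEOREM 1:** *In the two-group model with arbitrary finite supports, let $\lambda\in(0,1)$ and $u=\pi_0\lambda+\pi_1F_1(\lambda)$ satisfy $\pi_0\lambda\le\alpha u$. Algorithm 1 rejects every test with $P_i\le\lambda$, and $|R-M(\lambda)|<1$ for every data set. There is an absolute constant $C$ such that, for every $m$,*
$$\mathrm{pFDR}\le\alpha+\frac{C}{mu},\qquad\mathrm{pFNR}\le\frac{\pi_1\{1-F_1(\lambda)\}}{1-u}+\frac{3}{m(1-u)}.$$

See Appendix A for the proof. The oracle threshold $\lambda^*$ of Dai et al. is the largest $\lambda$ with $\pi_0\lambda\le\alpha u$. If $u$ stays away from 0 and 1, letting $m\to\infty$ gives the bounds of their Theorems 1 and 2 without Condition 3.1.

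That condition asks that, for every $\lambda$, the average null and alternative cdfs of the MCF values become linear on $(0,1)$. In other words, the limit laws are mixtures of $\mathrm{Unif}(0,1)$ and point masses at 0 and 1. The next result, proved in Appendix B, shows that the condition excludes genuinely discrete problems and that a new selection rule is needed.

**PROPOSITION 1:** *(a) If the nulls are exact and Condition 3.1 holds for every $\lambda\in(0,1)$, then $m^{-1}\sum_iE_0\{(P_i-P_i^-)^2\}\to0$, where $E_0$ denotes null expectation.*

*(b) Let $0<\alpha<\pi_0<1$ and $\delta>0$. There is a sequence of two-group models, with concave $F_{1i}$ and a continuous limit of $F_1$, in which the oracle MCF method of Dai et al. has $\liminf\mathrm{pFDR}\ge\pi_0-\delta$.*

### 3.2 Finite-sample control of FDR

The set of true nulls is now fixed and arbitrary.

**THEOREM 2:** *Let $m$ and the finite supports be arbitrary. Suppose that each null p-value is valid and independent of the vector of the other p-values. Then Algorithm 2 with any $\kappa$-rounding has the following properties.*

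*(a) $\mathrm{FDR}\le\alpha$.*

*(b) On every data set, it rejects each test rejected by the plug-in BH procedure of Step 1 at level $\alpha_0$.*

*(c) On every strong data set, $|R-N(\alpha-c/h)|\le\kappa$.*

*Moreover, roundings exist as follows.*

*(d) For $\kappa=3$, a $\kappa$-rounding always exists. It depends only on the supports and on $\alpha,\alpha_0,\tau$.*

*(e) If the p-values are pooled and there are at most $L$ classes, formula (2) yields a $\kappa$-rounding for $\kappa=L$. Algorithm 2 then needs $O(m\log m)$ arithmetic operations and $O(m)$ look-ups of support points.*

See Appendix C for the proof.

### 3.3 Comparison to the randomized benchmark

The reduction of the level in Theorem 2(c) costs little when signals are not sparse. Let $F_m(\lambda)=EM(\lambda)/m$ and $\bar\pi_m=\{1-F_m(\tau)\}/(1-\tau)$.

**THEOREM 3:** *Consider a sequence of problems with independent p-values, valid nulls and fixed $\alpha,\tau$. Suppose that $F_m$ is concave on $[0,\tau]$ and that*
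$$\liminf_{m\to\infty}\ \max_{0\le\lambda\le\tau}\{F_m(\lambda)-\bar\pi_m\lambda/\alpha\}>0.\tag{5}$$
*Let $\alpha_0\to\alpha$ with $\kappa=o\{m(\alpha-\alpha_0)\}$. There is a constant $C$, not depending on $m$, such that the following hold with probability $1-O(1/m)$.*

*(a) Algorithm 2 with a $\kappa$-rounding satisfies $|R-N(\alpha)|\le C(\kappa+\log m)$.*

*(b) Suppose that the p-values are pooled. Let $n=\lceil m^{1/4}\rceil$, round all support points in $(0,\tau]$ up to multiples of $\tau/n$, and apply Theorem 2(e) with $\kappa=(n+1)^3$. Then $R\ge N(\alpha)-Cm^{3/4}$, where $N(\alpha)$ is computed before this grid rounding.*

*In both cases $\mathrm{FDR}\le\alpha$ for every $m$, and $\mathrm{pFDR}\le\alpha+O(1/m)$.*

See Appendix D for the proof. Concavity holds, before and after pooling, if the nulls are exact and each $F_{1i}$ is concave. The choice $\alpha_0=\alpha(1-m^{-1/8})$ is admissible both for $\kappa=3$ and in (b).

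## 4. Numerical example

The following limits are calculated, not simulated. Take the two-group model with $\pi_0=0.9$, $\alpha=0.05$, $\tau=1/2$ and common support $\{0.0001,\,0.006,\,1\}$. Let a non-null p-value equal $0.0001$ with probability $0.1$ and $0.006$ otherwise. The limiting proportion of p-values at most $0.006$ is $0.1054$.

Plug-in BH with a consistent or conservative estimator of $\pi_0$ reaches the cutoff $0.006$ only if this proportion is at least $0.9\times0.006/0.05=0.108$. The adaptive procedures of Döhler et al. (2018) require at least $0.006/(0.006+0.05\times0.994)\approx0.1077$. Heyse's procedure coincides with BH here, and the MCF method retains all the tied tests at $0.006$. Each therefore has limiting power at most $0.1$.

On the other hand, $\bar\pi_m=0.9$, and $0.9\lambda=0.05F_m(\lambda)$ has the positive root $\lambda^*\approx0.00459$. Hence $N(\alpha)/m\to u=F_m(\lambda^*)\approx0.0826$. There are three classes, so the explicit version of Algorithm 2 applies with $\kappa=3$, and $R/m\to u$ in probability by Theorem 3. Since $\mathrm{FDR}\le0.05$, its limiting power is at least $0.95u/0.1\approx0.785$. This equals the limiting power of Habiger's randomized method.

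## 5. Conclusion and Discussion

For independent discrete tests, auxiliary randomization can be removed while keeping finite-sample FDR control and, under the conditions of Theorem 3, nearly all rejections. The FDR guarantee holds for every set of true nulls. Merely fixing a random seed gives a guarantee only on average over seeds.

There are three limitations. First, which borderline tests are rejected depends on the labels and on the other p-values; some asymmetry is unavoidable when only part of a group of identical tests is to be rejected. Second, the constants are conservative, so Algorithm 2 is intended for large problems. Third, our construction of the 3-rounding takes time exponential in $m$. We do not know whether a bounded rounding error can be achieved in polynomial time for arbitrary supports and an estimated threshold.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The formula for $y_i$ does not involve $x_i$, and $s_i\in\{0,1\}$ because $0\le w_i\le1$. Put
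$$\Phi=-\sum_j\bar w_jx_j,\qquad A_k=\sum_{j\le k}w_jx_j,\qquad B_k=\sum_{j\le k}w_j(1-x_j).$$
If $x_i=1$, then $y_i=\Phi+A_{i-1}$ and $y_i+w_i=\Phi+A_i$. If $x_i=0$, then $y_i=\Phi-B_i$ and $y_i+w_i=\Phi-B_{i-1}$. By telescoping,
$$\sum_{i\le k}x_is_i=\lfloor\Phi+A_k\rfloor-\lfloor\Phi\rfloor,\qquad\sum_{i\le k}(1-x_i)s_i=\lfloor\Phi\rfloor-\lfloor\Phi-B_k\rfloor.$$
Their sum is $\lfloor\Phi+A_k\rfloor-\lfloor\Phi-B_k\rfloor$. All three claims follow from $|\lfloor v\rfloor-\lfloor v'\rfloor-(v-v')|<1$. ∎

*Proof of Theorem 1.* If $P_i\le\lambda$, then either $P_i\le a_i$, or $P_i=b_i=\lambda$ and $s_i=w_i=1$. In both cases test $i$ is rejected. Write $M=M(\lambda)$. By (1) and Lemma 1, $R-M=\sum_ix_i(s_i-w_i)\in(-1,1)$.

Let $d_i=b_i-a_i$, which is nonincreasing in $i$, and let $d_{m+1}=0$. Summation by parts gives, for every data set,
$$\sum_it_i-m\lambda=\sum_k(d_k-d_{k+1})\sum_{i\le k}(s_i-w_i)\le1.\tag{6}$$
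Let $M_{-i}=M-r_i(P_i,\lambda)\in[M-1,M]$. The pair $(t_i,M_{-i})$ is a function of $P_{-i}$, so it is independent of $(\Delta_i,P_i)$.

*The pFDR.* If test $i$ is rejected, then $R\ge\max(1,M_{-i}-1)$. With $Y=\max(1,M-2)$ and $\mu=EM=mu$, (6) gives
$$\mathrm{FDR}\le\pi_0\sum_iE\frac{t_i}{\max(1,M_{-i}-1)}\le\pi_0(m\lambda+1)E\frac1Y\le(\alpha\mu+1)E\frac1Y.$$
We may assume $\mu\ge8$ by taking $C\ge8$. Use the identity
$$\frac1Y=\frac1\mu+\frac{\mu-Y}{\mu^2}+\frac{(\mu-Y)^2}{\mu^2Y}.$$
Since $|Y-M|\le2$ and $\mathrm{var}(M)\le\mu$, we have $E(\mu-Y)\le2$ and $E(\mu-Y)^2\le2\mu+8\le3\mu$. On $\{M\ge\mu/2\}$ we have $Y\ge\mu/4$. The complement has probability at most $e^{-\mu/8}$ by Chernoff's bound, and on it the last term of the identity is at most 1. Thus
$$E(1/Y)\le\mu^{-1}+14\mu^{-2}+e^{-\mu/8}.$$
Also $\Pr(R=0)\le\Pr(M<1)\le e^{-\mu/8}$. Dividing the FDR bound by $\Pr(R>0)$ proves the claim.

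*The pFNR.* Let $U$ count the retained true nulls, and set $0/0=0$. We have $m-R\le m-M_{-i}+1\le m-M+2$. Independence, (6) and Jensen's inequality give
$$E\frac{U}{m-R}\ge\pi_0\sum_iE\frac{1-t_i}{m-M_{-i}+1}\ge\frac{\pi_0\{m(1-\lambda)-1\}}{m(1-u)+2};$$
the last bound is trivial if its numerator is negative. Since $1-u=\pi_0(1-\lambda)+\pi_1\{1-F_1(\lambda)\}$,
$$\mathrm{pFNR}\le1-E\frac U{m-R}\le\frac{m\pi_1\{1-F_1(\lambda)\}+3}{m(1-u)+2}.\qquad∎$$

## Appendix B: Proof of Proposition 1

*(a)* Each null MCF has mean $\lambda$, and hence so does the limit law. A mixture of $\mathrm{Unif}(0,1)$ and point masses at 0 and 1 has no atom at $1/2$, and its mean equals its mass above $1/2$.

Now $r_i(P_i,\lambda)>1/2$ exactly when the mid p-value $(P_i+P_i^-)/2$ is below $\lambda$. So the average null law of the mid p-values converges to $\mathrm{Unif}(0,1)$, and its second moment tends to $1/3$.

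The randomized p-value is uniform under the null. Its conditional mean is the mid p-value and its conditional variance is $(P_i-P_i^-)^2/12$. The second moment above therefore equals $1/3-(12m)^{-1}\sum_iE_0\{(P_i-P_i^-)^2\}$, which proves (a).

*(b)* We may take $\delta$ so small that $(1-\delta)\pi_0/\alpha>1$. Define $b\in(0,1)$ by $\pi_0+\pi_1(1+1/b)/2=(1-\delta)\pi_0/\alpha$. For a small fixed $\eta>0$, use three kinds of tests, in limiting proportions $\eta$, $(1-\eta)/2$ and $(1-\eta)/2$:

1. The support is $\{\eta^2,1\}$, and a non-null p-value equals $\eta^2$.
2. The support is $\{b,1\}$, and a non-null p-value equals $b$.
3. The support is $\{b_i,1\}$, with distinct $b_i\in(b/2,b)$, and a non-null p-value has the null distribution.

Every $F_{1i}$ is concave. On $[\eta^2,b/2]$, the limit of $\pi_0\lambda+\pi_1F_1(\lambda)$ is $\pi_1\eta+\{(1-\delta)\pi_0/\alpha+O(\eta)\}\lambda$. For small $\eta$, the limit of $\lambda^*$ is therefore of exact order $\eta$ and lies in this interval. The limiting proportion to be rejected is $u=\pi_1\eta/\{\delta+O(\eta)\}$.

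The tests with MCF equal to 1 have limiting proportion $\eta(\pi_1+\pi_0\eta^2)=u\{\delta+O(\eta)\}$. The next largest MCF values are the distinct numbers $\lambda^*/b_i$, taken by the tests of the third kind with $P_i=b_i$. Their proportion is asymptotically at least $(1-\eta)b/4$, which exceeds $u$ for small $\eta$.

Hence a fraction tending to $1-\delta+O(\eta)$ of the rejections are of the third kind. For those tests, $\Delta_i$ is independent of all the p-values. Thus $\liminf\mathrm{pFDR}\ge\pi_0\{1-\delta+O(\eta)\}\ge\pi_0-\delta$ for small $\eta$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Preliminary facts and parts (b) and (c)

In both steps of Algorithm 2,
$$p_i\le\hat\lambda\ \Rightarrow\ \rho_i=1,\qquad\rho_i>0\ \Rightarrow\ p_i^-<\hat\lambda\le\tau.\tag{7}$$
In particular, if $\rho_i(p)>0$ and $q_i\in\mathcal P_i$ exceeds $\tau$, then $p_i\le q_i$.

Let $p$ be strong. Since $\#\{i:p_i\le\lambda\}\le M(\lambda)$ and $\hat\alpha\ge\alpha_0$, the threshold $\hat\lambda$ is at least the one that Step 1 would give. With (7), this proves (b). Part (c) is (3). Since $S\ge0$, a maximizer in the definition of $S$ satisfies $\hat m_0\lambda\le\alpha_0M(\lambda)$ and so is at most $\hat\lambda$. Therefore
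$$K(p)\ge S(p)-\kappa>0\quad\text{for strong }p.\tag{8}$$

Next let $p_{-i}=q_{-i}$ and $p_i\le q_i$. Passing from $q$ to $p$ raises each $M(\lambda)$ by an amount in $[0,1]$ and lowers $\sum_jg_j$ by an amount in $[0,1]$. Writing $G(q)=\sum_jg_j(q_j)$, we obtain
$$\frac{G(q)}{1-\tau}\le\hat m_0(p)\le\hat m_0(q),\qquad S(q)\le S(p)\le S(q)+\Lambda.\tag{9}$$
If $q$ is strong, then so is $p$, and $\hat\alpha(p)\ge\hat\alpha(q)$. The Step 1 threshold also cannot decrease. Hence, for any $\kappa$-rounding,
$$\hat\lambda(p)\ge\hat\lambda(q),\qquad R(p)\ge K(q).\tag{10}$$
The second inequality follows from (3) if $q$ is strong, and from (7) if $q$ is weak.

### C.2 Proof of (a)

We use the leave-one-out approach to adaptive procedures (see Storey, Taylor and Siegmund, 2004, for the estimator, and Blanchard and Roquain, 2009, and Döhler et al., 2018, for the method).

*Step 1: one test.* Fix $i$ and $q_{-i}$. If $\rho_i$ vanishes for every value of the $i$th coordinate, put $\psi_i(q_{-i})=0$. Otherwise let $b$ be the largest value for which $\rho_i>0$. Let $p^i$ be the vector with $i$th coordinate $b$ and other coordinates $q_{-i}$. Put $a=b^-$, $d_i=b-a$ and
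$$\psi_i(q_{-i})=\frac{a+d_iz_i(p^i)}{K(p^i)}\ge0.$$

Values above $b$ are not rejected. By (7) and (10), values below $b$ have $\rho_i=1$, and all values up to $b$ give $R\ge K(p^i)$. So test $i$ is rejected exactly when $P_i\le a+d_iz_i(p^i)$. Also, $(i,p^i)$ is the only pair $(i,p)$ with $p_{-i}=q_{-i}$ that can be open.

For a true null $i$, validity and independence now give $E\{z_i/\max(R,1)\}\le E\psi_i(P_{-i})$. By (1), $Eg_i(P_i)\ge1-\tau$. Using independence again, and adding the nonnegative terms of the false nulls,
$$\mathrm{FDR}\le\frac1{1-\tau}E\sum_{i=1}^mg_i(P_i)\psi_i(P_{-i}).$$
It remains to show that, for every $q\in\Omega$,
$$\sum_ig_i(q_i)\psi_i(q_{-i})\le(1-\tau)\alpha.\tag{11}$$

*Step 2: summing over tests.* Let $I$ be the set of $i$ for which $q_i>\tau$ and $p^i$ exists. Only these indices contribute to (11), and we may assume that $I$ is nonempty. By (7), the inequalities (9) apply to each $p^i$ with $i\in I$. Since $a+d_i\rho_i(p^i)\le\hat\lambda(p^i)$,
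$$\psi_i(q_{-i})\le\frac{\hat\lambda(p^i)}{K(p^i)}+\frac{d_ie_i(p^i)}{K(p^i)}.\tag{12}$$

If $p^i$ is weak, the second term vanishes and the first is at most $\alpha_0/\hat m_0(p^i)\le\alpha_0(1-\tau)/G(q)$. So (11) holds if every $p^i$ with $i\in I$ is weak.

Otherwise put $H=S(q)-\kappa$. For each strong $p^i$ with $i\in I$, (8) and (9) give
$$K(p^i)\ge H\ge h(p^i)\ge\frac c{\alpha-\alpha_0}.$$
At such a point $p^i$,
$$\frac{\hat m_0\hat\lambda}K\le\hat\alpha\Big(1+\frac\kappa K\Big)\le\alpha-\frac cH+\frac{\alpha\kappa}H=\alpha-\frac{\kappa}{(1-\tau)H}.$$
The same final bound holds at each weak $p^i$, because $\alpha_0\le\alpha-c/H$.

By (9), the first terms of (12), weighted by $g_i(q_i)$, therefore sum to at most $(1-\tau)\alpha-\kappa/H$. The weighted second terms sum to the left side of (4), which is at most $\kappa/H$. This proves (11). ∎

### C.3 Proof of (d)

We apply the rounding argument of Beck and Fiala (1981) to all inputs at once, in the spirit of Aggarwal et al. (2011) and Doerr (2005). Take $\kappa=3$. Form a matrix with one column for each open pair and two kinds of rows.

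- For each $p\in\Omega$, a row has entry 1 in the columns $(i,p)$.
- For each $q$ with $S(q)>3$, a row has entry $g_i(q_i)(p_i-p_i^-)\{S(q)-3\}/K(p)$ in the columns $(i,p)$ with $p_{-i}=q_{-i}$.

All other entries are zero. A nonzero entry of the second kind requires $q_i>\tau$, so it lies in $(0,1]$ by (7)–(9). Each $\mathcal P_i$ has at most two points above $\tau$. Hence each column sums to at most 3.

Start from the vector with coordinates $\rho_i(p)$. Call a coordinate *floating* if it lies in $(0,1)$. Call a row *heavy* if its entries in floating columns sum to more than 3. While floating coordinates remain, they outnumber the heavy rows. We can therefore move them in a nonzero direction that preserves the value of every heavy row, until one of them reaches 0 or 1. Repeat until none is floating, and let $z_i(p)$ be the final values.

The value of a row is constant while the row is heavy, and afterwards its net change is at most 3. This gives (3) and (4). ∎

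### C.4 Proof of (e)

Let $p$ be strong, and let $(a,b,t)$ be a class with $a<\hat\lambda(p)<b$. Let $J(p)$ be the set of tests $j$ such that $a$ and $b$ are consecutive in $\mathcal P_j\cup\{0\}$, $\tau_j=t$ and $p_j\in\{b,1\}$. Apply (2) to $J(p)$ in label order, with
$$x_j=1\{p_j=b\},\qquad w_j=\theta=\frac{\hat\lambda(p)-a}{b-a}.$$
Set $z_j(p)=s_j$ when $x_j=1$. This defines $z$ on each open pair exactly once. By Lemma 1, each class contributes less than 1 in absolute value to the sum in (3). So (3) holds with $\kappa=L$.

For (4), fix $q$ and a class $(a,b,t)$. Because the p-values are pooled, the nonzero terms of this class come from tests $i\in J(q)$ with $q_i=1$. They are evaluated at the vector $q^i$ obtained from $q$ by setting its $i$th coordinate to $b$.

The multiset of pairs (preceding point, p-value) is the same for all these $q^i$, since one pair $(t,1)$ has been replaced by $(a,b)$. So the $q^i$ share the function $M$, and hence $\hat m_0$, $S$, $\hat\lambda$ and $K$. Either none of the pairs $(i,q^i)$ is open, or all are open with a common $\theta$.

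In the second case, their coefficients in (4) are equal, since $g_i(1)=(1-\tau)/(1-t)$. By (8) and (9), this common coefficient is at most $1/\{S(q)-\kappa\}$. Moreover $J(q^i)=J(q)$, and $s_i$ does not depend on $x_i$. Thus $z_i(q^i)$ equals the value $s_i$ computed from the single vector $x_j=1\{q_j=b\}$, $j\in J(q)$, with weights $\theta$.

The sum of the errors $e_i(q^i)$ is then the second sum in Lemma 1 if $b<1$, and the first if $b=1$. In either case it is less than 1. Summing over the classes gives (4).

Finally, $M$ is piecewise linear with at most $2m$ knots. Sorting the knots gives $S$ and $\hat\lambda$. Each test has at most one class with $a<\hat\lambda<b$, so a second sort forms the sets $J(p)$. Formula (2) is evaluated by cumulative sums. ∎

## Appendix D: Proof of Theorem 3

Put $\varphi(\lambda)=F_m(\lambda)-\bar\pi_m\lambda/\alpha$ and $D(\lambda)=M(\lambda)-\hat m_0\lambda/\alpha$. By (5), there is $\gamma>0$ such that, for all large $m$, $\varphi(\lambda_1)\ge\gamma$ at some $\lambda_1\le\tau$. Set $\xi=\alpha\gamma(1-\tau)/4$. Throughout, $m$ is large.

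*Step 1: concentration.* With probability $1-O(1/m)$, for all $0\le v\le v'\le1$,
$$|M(v)-mF_m(v)|\le m^{2/3},\qquad M(v')-M(v)\le(1+\xi)m\{F_m(v')-F_m(v)\}+C_1\log m.\tag{13}$$

To see this, choose $m+1$ points, including 0 and 1, at which $F_m$ equals $0,1/m,\dots,1$. At these points, Hoeffding's inequality gives the first bound with $m^{2/3}-1$ in place of $m^{2/3}$. An increment $X$ of $M$ is a sum of independent $[0,1]$-valued variables. If $\sigma>0$ solves $e^\sigma-1=(1+\xi)\sigma$, Chernoff's method gives $\Pr\{X\ge(1+\xi)EX+y\}\le e^{-\sigma y}$. Take $y=3\sigma^{-1}\log m$ and a union bound over pairs of points. Monotonicity extends both bounds to all $v$ and $v'$.

From now on assume (13). Then $\hat m_0=m\bar\pi_m+o(m)$, and $D=m\varphi+o(m)$ uniformly on $[0,\tau]$.

*Step 2: stability of the threshold.* For $0\le\eta\le\gamma m/4$, let $\ell_\eta=\max\{\lambda\le\tau:D(\lambda)\ge\eta\}$. Then $\lambda_1\le\ell_\eta\le\ell_0=\lambda(\alpha)$. We claim that
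$$N(\alpha)-M(\ell_\eta)\le C_2(\eta+\log m).\tag{14}$$

This is trivial if $\ell_\eta=\tau$. Otherwise $D(\ell_\eta)=\eta$, so $\varphi(\ell_\eta)\le\gamma/2$. By concavity, $\varphi$ has slope at most $-\gamma/2$ to the right of $\ell_\eta$. Let $\delta=\ell_0-\ell_\eta$. By (13) and $\bar\pi_m\le1/(1-\tau)$,
$$M(\ell_0)-M(\ell_\eta)\le m\delta(\bar\pi_m/\alpha-\gamma/4)+C_1\log m.$$
Since $D(\ell_0)\ge0$, we also have
$$M(\ell_0)-M(\ell_\eta)\ge\hat m_0\delta/\alpha-\eta\ge m\delta(\bar\pi_m/\alpha-\gamma/8)-\eta.$$
Hence $m\delta\le8(\eta+C_1\log m)/\gamma$. Substituting this into the upper bound proves (14).

*Step 3: part (a).* Since $\alpha_0\to\alpha$, we have $S\ge D(\lambda_1)-o(m)\ge\gamma m-o(m)$. By the assumption on $\kappa$, the data are strong and $\alpha-\hat\alpha=O(\kappa/m)$.

Take $\eta=m(\alpha-\hat\alpha)/\alpha=O(\kappa)$. As $M\le m$, the inequality $D(\lambda)\ge\eta$ implies $\hat m_0\lambda\le\hat\alpha M(\lambda)$. Thus $\ell_\eta\le\hat\lambda\le\ell_0$, and (a) follows from (14) and Theorem 2(c).

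*Step 4: part (b).* Mark quantities computed after grid rounding with $\circ$. The new p-values are independent, pooled and valid under their nulls, and they have at most $(n+1)^3$ classes.

Neither $P_i$ nor $P_i^-$ increases by more than $\tau/n$. Hence $M^\circ(\lambda+\tau/n)\ge M(\lambda)$. Also, $g_i$ remains zero if $P_i\le\tau$, while $g_i(1)=(1-\tau)/(1-\tau_i)$ changes by $O(1/n)$. Hence $M^\circ(\tau)\ge M(\tau)-O(m/n)$ and $\hat m_0^\circ\le\hat m_0+O(m/n)$. With $\lambda^\circ=\min(\lambda+\tau/n,\tau)$, it follows that, uniformly in $\lambda\le\tau$,
$$M^\circ(\lambda^\circ)\ge M(\lambda)-O(m/n),\qquad D^\circ(\lambda^\circ)\ge D(\lambda)-O(m/n).$$

Taking $\lambda=\lambda_1$ shows, as in Step 3, that the new data are strong and that $\alpha-\hat\alpha^\circ=O(\kappa/m)$. Now take $\lambda=\ell_\eta$, with $\eta$ a sufficiently large constant multiple of $\kappa+m/n=O(m^{3/4})$. The algorithm's threshold is then at least $\ell_\eta^\circ$. So $R\ge M(\ell_\eta)-O(m/n)-\kappa$, and (14) proves (b).

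In both cases Theorem 2 gives $\mathrm{FDR}\le\alpha$. On the event (13), $N(\alpha)\ge M(\lambda_1)\ge\gamma m/2$, so $R>0$. Therefore $\mathrm{pFDR}\le\alpha/\{1-O(1/m)\}$. ∎
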